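# A Sharp Ceiling on Effective Participation in Localized D2D Offloading under Infectious Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen, Liu and Shen showed that in a uniformly mixed device-to-device (D2D) offloading network with effective infection rate $\tau$, no reward raises the effective participation level above $1/\tau$. We determine how far this ceiling moves when interactions are local. The model is mean-field: users are spread uniformly over a torus, matching is symmetric and translation invariant, and the initial risk is positive everywhere. For every mechanism and every mobility process with stationary independent increments, the long-run effective participation level is at most $\kappa/\tau$, where $\kappa$ is the maximum diversity of the matching kernel. Prescribed periodic schedules approach this bound if peak rates are not capped. In the plane, $\kappa\le 2\pi/\sqrt3\approx3.63$ for all range-limited kernels that do not increase with distance, and this constant is sharp. For static or uniformly relocating users we also find the exact ceiling for steady states. It is approached by Nash equilibria under one flat reward, for suitably chosen identical users with nearly linear valuations. Consequently, the "less is more" rule can cost the operator a factor arbitrarily close to $2\pi/\sqrt3$ relative to its best flat-reward equilibrium, and for these planar kernels no more.

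## I. Introduction

D2D offloading lets a wireless operator pass computation tasks to idle user equipments (UEs), which are paid for their service. The same links carry proximity-based malware. Each task served is thus both a unit of useful work and an opportunity for infection, and the operator needs to know how much work the network can sustain.

Xu, Chen, Liu and Shen [1] answered this question for uniformly random matching. Once infection persists, the service supplied by healthy UEs equals $1/\tau$, whatever the reward. Rewards that sustain infection are therefore wasted, which they call "less is more". Their simulations, which use a finite communication range, depart from the analysis at low speeds, and they leave localized interaction as future work.

Locality gives the operator new options. It can recruit servers where the risk is low, switch regions as the infection catches up, and alternate bursts with pauses. It is not clear beforehand that these options have bounded value, or that selfish UEs would realize any of it. In this paper we settle both points in a spatial mean-field version of the model of [1], specified in Section III. The main contributions are as follows.

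(1) We prove that no mechanism sustains more than $\kappa/\tau$ when the initial risk is positive everywhere. The bound covers adaptive and location-dependent mechanisms and all Lévy mobility. For each kernel and each such mobility process, it is approached by prescribed pulses with uncapped peak rate, under which the infection dies out.

(2) For matching within a fixed range, $\kappa$ is a packing number. In a large planar area it tends to $2\pi/\sqrt3$, and no range-limited, distance-decreasing kernel does better.

(3) If UEs relocate uniformly at rate $\nu$ and recover at rate $\delta$, the factor available to steady states is exactly $(\delta+\nu)/(\delta/\kappa+\nu)$. Fast mobility thus removes the gain for steady states, but not for pulses.

(4) We construct identical selfish UEs, with nearly linear valuations, that approach this factor at a Nash equilibrium of a flat reward. This gives the exact worst-case loss of the "less is more" rule against the best equilibrium. For static UEs, the gain also holds along best-response dynamics from an open set of initial states.

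Section II discusses earlier work and Section III gives the model. Section IV establishes the ceiling, Section V examines mobility, and Section VI treats strategic UEs. Section VII concludes.

## II. Related Work

Our starting point is [1], whose ceiling is the case of a constant kernel. Later work studies security games in heterogeneous D2D networks [2] and epidemic games on graphons [3]. For time-varying networks, sufficient conditions for eradication are given in [4], whereas we need a converse valid for all schedules. Delmas, Dronnier and Zitt [5] study static vaccination on constant-degree and geometric kernels and show that uniform allocations need not be optimal. In nonlocal competition models, spatial patterns are known to increase the total population [6].

The constant $\kappa$ is not new. It is the *maximum diversity* of Leinster and Meckes [7], extended to continuous kernels on compact spaces by Leinster and Roff [8]. Their theorem contains, for those kernels, the static inequality $\int g/Pg\le\kappa$ used in Proposition 2. The link between such quadratic problems and independent sets is due to Motzkin and Straus [9], with an infinite version in [10]. Proposition 1 is an instance of it.

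Our converse is a time-ordered version of the static inequality. Its closest relative is the layering technique of Lykouris, Tardos and Wali [11], which bounds sequential sums on a fixed unweighted graph through independent sets. Lemma 1 handles weighted kernels and moving users with the sharp constant.

Equilibria in which separated agents do most of the work appear in the public goods model of Bramoullé and Kranton [12]. Our construction uses a potential of the kind found in [13] and [14]. The participation game has a non-monotone response and an additional coupling through mobility, so it must first be reduced to that form. To our knowledge, neither the exact dynamic ceiling nor its steady-state counterpart for equilibria was previously known for this model.

## III. System Model

### A. Network and Mobility Model

A continuum of UEs is spread uniformly over the torus $\Omega=(\mathbb R/L\mathbb Z)^n$, whose volume is normalized to one. We write $\bar f=\int_\Omega f$ and $\langle f,g\rangle=\int_\Omega fg$. Functions on $\Omega$ are bounded and measurable.

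A server at $z$ receives its requests from locations $z'$ with density $K(z-z')$, regardless of the requester's state. The kernel $K\ge0$ is bounded and even, with $\bar K=1$. Let $Pf=K*f$. The operator $P$ is compact and self-adjoint on $L^2$, and $Pf$ is continuous. Uniform matching is $K\equiv1$. *Range-$d$ matching*, for $d<L/2$, takes $K$ uniform on the ball $B_d$ of radius $d$.

UEs move according to independent copies of a Lévy process $X_t$ with $X_0=0$. This includes static UEs, random walks, Brownian motion and Lévy flights. Densities are transported by
$$G_tf(z)=\mathbb E f(z-X_t).$$
The operator $G_t$ commutes with $P$ and preserves positivity, constants and means. In the *relocation model*, each UE jumps to a uniform location at rate $\nu\ge0$. Static UEs are the case $\nu=0$.

### B. Attack Model

As in [1], a normal UE that serves a compromised one is infected with probability $\beta>0$. A compromised UE provides no service and recovers at rate $\delta>0$. We set $\tau=\beta/\delta$.

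Let $\theta^t(z)\in[0,1]$ be the compromised fraction at $z$. Let $a^t(z)\ge0$ be the participation level, that is, the rate at which a normal UE there serves tasks. The local effective participation and the local risk are
$$x^t=(1-\theta^t)a^t,\qquad y^t=P\theta^t .$$
The mean-field dynamics are
$$\theta^t=e^{-\delta t}G_t\theta^0+\beta\int_0^te^{-\delta(t-s)}G_{t-s}(x^sy^s)\,ds. \tag{1}$$
In the relocation model this becomes
$$\partial_t\theta=\beta xy-\delta\theta+\nu(\bar\theta-\theta). \tag{2}$$

A *schedule* is any measurable $a^t(z)\ge0$ that is bounded on bounded time intervals. A mechanism acts on (1) only through the schedule it induces. The following assumption corresponds to the condition $\theta^0>0$ in [1].

**Assumption 1.** The initial risk satisfies $\min_z y^0(z)>0$.

### C. Participation Incentives

Under a flat unit reward $r_0$, a normal UE earns $u(a)=v(r_0a)-ca$ per unit time. The evaluation function $v$ is increasing and strictly concave with $v(0)=0$, and $u$ has a finite maximizer $a^{\rm AF}(r_0)$. This is the unthrottled scheme allowed in [1]. A compromised UE pays $q>0$ per unit time, and the discount rate is $\rho>0$.

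Consider the relocation model with a stationary risk $y$. The values $V_S(z)$ and $V_I(z)$ of being normal and compromised satisfy the Bellman equations
$$\rho V_S=\max_{a\ge0}\{u(a)-\beta ya\Delta\}+\nu(\bar V_S-V_S),\qquad \rho V_I=-q+\delta\Delta+\nu(\bar V_I-V_I),$$
where $\Delta=V_S-V_I$. Subtracting gives
$$(\rho+\delta+\nu)\Delta=\max_{a\ge0}\{u(a)-\beta ya\Delta\}+q+\nu\bar\Delta. \tag{3}$$
Conversely, a bounded solution of (3) determines $V_I$ through the second, linear equation, and hence $V_S$. For $\nu=0$, $\rho V_S$ is the maximized foresighted utility of [1].

**Definition 1.** A *steady state* is a time-invariant solution $(\theta,a)$ of (2) with $\min y>0$. It is a *Nash equilibrium* if (3) has a bounded solution for which $a(z)$ attains the maximum at each $z$.

### D. Problem Formulation

We seek the largest long-run effective participation level
$$E=\limsup_{T\to\infty}\frac1T\int_0^T\bar x^t\,dt .$$
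Under a flat reward the operator earns $(b_0-r_0)E$, where $b_0$ is its benefit per task. For identical UEs and $K\equiv1$, the analysis of [1] gives $E=\min\{a^{\rm AF}(r_0),1/\tau\}$. The optimal utility is then
$$u^*=\sup_{0\le r_0\le b_0}(b_0-r_0)\min\{a^{\rm AF}(r_0),1/\tau\}.$$
The "less is more" rule [1, Theorem 2] obtains $u^*$ by keeping $a^{\rm AF}(r_0)\le1/\tau$.

Our answers are expressed through
$$\kappa=\kappa(P)=\sup_{f\ge0,\ \bar f>0}\frac{\bar f^{\,2}}{\langle f,Pf\rangle}=\sup_{f\ge0}\big(2\bar f-\langle f,Pf\rangle\big). \tag{4}$$
The two forms agree by optimizing the scale of $f$, and $f\equiv1$ shows that $\kappa\ge1$. We assume throughout that $\kappa<\infty$. Proposition 1 verifies this for range-limited, distance-decreasing kernels.

## IV. The Ceiling on Effective Participation

### A. An Upper Bound for All Mechanisms

Under uniform matching, $\frac{d}{dt}\ln\bar\theta=\beta\bar x-\delta$, which gives $E\le1/\tau$ at once. This identity fails for local matching, because the risk can be very small in places where service is being provided. The next lemma replaces it.

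**Lemma 1.** *Let $f_t(z)\ge0$ be bounded and measurable on $[0,T]\times\Omega$. Put $m=\int_0^T\bar f_t\,dt$ and $Y_t=\int_0^tPG_{t-s}f_s\,ds$. Then for every $b>0$,*
$$\int_0^T\!\!\int_\Omega\frac{f_t}{b+Y_t}\,dt\le\kappa\ln\Big(1+\frac m{\kappa b}\Big).$$

*Proof.* Fix $\lambda\ge0$. Let $g_t=f_t\mathbf 1\{Y_t\le\lambda\}$ and $m_\lambda=\int_0^T\bar g_t\,dt\le m$. Using one sample path of $X$, define
$$g^X(z)=\int_0^Tg_t(z+X_t)\,dt .$$
This function is nonnegative and has mean $m_\lambda$. By (4), $\langle g^X,Pg^X\rangle\ge m_\lambda^2/\kappa$ for every path.

Since $P$ is self-adjoint and commutes with translations,
$$\langle g^X,Pg^X\rangle=2\iint_{s<t}\big\langle g_t,\,(Pg_s)(\cdot-(X_t-X_s))\big\rangle\,ds\,dt .$$
The increment $X_t-X_s$ has the law of $X_{t-s}$. Taking expectations and using $g_s\le f_s$, we get
$$\frac{m_\lambda^2}{2\kappa}\le\iint_{s<t}\langle g_t,PG_{t-s}g_s\rangle\,ds\,dt\le\int_0^T\langle g_t,Y_t\rangle\,dt .$$
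Therefore
$$\int_0^T\langle f_t,(\lambda-Y_t)_+\rangle\,dt\le\lambda m_\lambda-\frac{m_\lambda^2}{2\kappa}=\int_0^{m_\lambda}\Big(\lambda-\frac\xi\kappa\Big)d\xi\le\int_0^m\Big(\lambda-\frac\xi\kappa\Big)_+d\xi. \tag{5}$$

For every $Y\ge0$,
$$\int_0^\infty\frac{2(\lambda-Y)_+}{(b+\lambda)^3}\,d\lambda=\frac1{b+Y}.$$
Multiply (5) by $2(b+\lambda)^{-3}$ and integrate over $\lambda$. By Tonelli's theorem, the left side becomes the integral in the statement. The right side becomes $\int_0^m(b+\xi/\kappa)^{-1}d\xi=\kappa\ln(1+m/(\kappa b))$. ∎

**Theorem 1.** *Let $b=\min y^0>0$. For every Lévy mobility process, every schedule and every $T>0$,*
$$\frac1T\int_0^T\bar x^t\,dt\le\frac\kappa\tau+\frac{\kappa}{\beta T}\ln\frac{\bar\theta^T}{b}.$$
*In particular, $E\le\kappa/\tau$.*

*Proof.* Apply Lemma 1 to $f_t=\beta e^{\delta t}x^ty^t$. Applying $P$ to (1) gives
$$e^{\delta t}y^t=G_ty^0+Y_t\ge b+Y_t,$$
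so $\beta x^t\le f_t/(b+Y_t)$. Taking means in (1) gives $m=e^{\delta T}\bar\theta^T-\bar\theta^0$. Since $\kappa\ge1$ and $b\le\bar\theta^0$,
$$\beta\int_0^T\bar x^t\,dt\le\kappa\ln\frac{b+m}b\le\kappa\Big(\delta T+\ln\frac{\bar\theta^T}b\Big).$$
Divide by $\beta T$. The last claim follows from $\bar\theta^T\le1$. ∎

The proof uses only (1), $x\ge0$ and $\bar\theta^T\le1$. It therefore also covers UEs with different valuations and costs, and an operator who observes the whole field $\theta^t$.

### B. Attaining the Bound under Given Participation Actions

**Theorem 2.** *For every Lévy mobility process and every $\varepsilon>0$, there is a bounded periodic schedule with the following property. From every initial state, $\|\theta^t\|_\infty\to0$ exponentially and $E\ge(\kappa-\varepsilon)/\tau$.*

*Proof.* Fix $\eta\in(0,1)$. We first find a bounded $w\ge0$ such that
$$\bar w\ge\kappa-\eta,\qquad Pw\le1\ \text{ on }\{w>0\}. \tag{6}$$
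By (4), some $f\ge0$ has $2\bar f-\langle f,Pf\rangle\ge\kappa-\eta^2/\kappa$. Let $w$ maximize this functional over $0\le w\le\|f\|_\infty$. A maximizer exists because this set is weakly compact in $L^2$ and $P$ is compact.

The derivative in the feasible direction $-w\mathbf 1\{Pw>1\}$ is $2\langle w,(Pw-1)_+\rangle$, and it cannot be positive. This gives the second part of (6), after changing $w$ on a null set. The first part follows from
$$\kappa-\frac{\eta^2}\kappa\le2\bar w-\frac{\bar w^2}\kappa=\kappa-\frac{(\kappa-\bar w)^2}\kappa .$$

The function $Pw$ is uniformly continuous, and $X_t\to0$ in probability as $t\to0$. Hence there is $t_0>0$ such that $G_tPw\le1+\eta$ on $\{w>0\}$ for all $t\le t_0$.

Let $C=\max\{1,\|w\|_\infty\}$ and $B>0$. Each period consists of a pulse $a=Bw/(\beta t_0)$ of length $t_0$, followed by a pause $a=0$ of length
$$t_1=\big((1+\eta)B+\ln 2C\big)/\delta .$$

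Suppose a period starts at time $0$ with $\|\theta^0\|_\infty=\vartheta$, and let $\phi(t)=\sup_{\{w>0\}}y^t$. During the pulse, $\beta x^sy^s\le(B/t_0)\phi(s)w$. By (1),
$$\phi(t)\le\vartheta+(1+\eta)\frac B{t_0}\int_0^t\phi(s)\,ds,$$
so $\phi(t)\le\vartheta e^{(1+\eta)Bt/t_0}$ by Grönwall's inequality. Using (1) again, for $t\le t_0$,
$$\|\theta^t\|_\infty\le\vartheta+\frac{CB}{t_0}\int_0^{t_0}\phi(s)\,ds\le C\vartheta e^{(1+\eta)B}.$$
The pause reduces this to at most $\vartheta/2$. Thus the infection decays exponentially, and $E$ equals the time average of $\bar a$:
$$E=\frac{B\bar w}{\beta(t_0+t_1)}\longrightarrow\frac{\bar w}{(1+\eta)\tau}\qquad(B\to\infty).$$
Take $\eta$ small and then $B$ large. ∎

### C. The Ceiling under Range-Limited Matching

Let $\mathcal D_n$ be the maximal density of a packing of equal balls in $\mathbb R^n$. It is known that $\mathcal D_1=1$, $\mathcal D_2=\pi/\sqrt{12}$ [15] and $\mathcal D_3=\pi/\sqrt{18}$ [16]. Let $N$ be the largest number of points of $\Omega$ at pairwise distances greater than $d$, and let $|B_d|$ be the normalized volume of $B_d$.

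**Proposition 1.** *For range-$d$ matching, $\kappa=N|B_d|$, and this tends to $2^n\mathcal D_n$ as $L/d\to\infty$. For every kernel that is a nonincreasing function of distance and vanishes beyond some radius less than $L/2$, we have $\kappa\le2^n\mathcal D_n$.*

*Proof.* Let $f$ be a probability density, and let $\pi_f$ be the probability that two independent samples from $f$ lie within distance $d$. For range-$d$ matching, $\langle f,Pf\rangle=\pi_f/|B_d|$.

Draw $j$ samples and join those within distance $d$. This graph has independence number at most $N$, so by Turán's theorem it has at least $j(j/N-1)/2$ edges. Taking expectations and letting $j\to\infty$ gives $\pi_f\ge1/N$. Equality holds when $f$ is uniform on sufficiently small equal balls around $N$ points at pairwise distances greater than $d$. Hence $\kappa=N|B_d|$.

The balls of radius $d/2$ around these points lift to a periodic packing of $\mathbb R^n$. So $N|B_d|=2^nN|B_{d/2}|\le2^n\mathcal D_n$. Conversely, take a nearly optimal periodic packing by balls of diameter slightly greater than $d$, and keep the centers in a cube of side $L-2d$. They are admissible in $\Omega$, which gives the limit.

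A kernel as in the last claim is a probability mixture of range-$d$ kernels. The inequality $\langle f,Pf\rangle\ge\bar f^{\,2}/(2^n\mathcal D_n)$ is linear in the kernel, so it passes to mixtures. ∎

**Corollary 1.** *Under Assumption 1 and Lévy mobility, the supremum of $\tau E$ over all schedules and all planar kernels of Proposition 1 is $2\pi/\sqrt3$. In dimensions one and three it is $2$ and $4\sqrt2\,\pi/3$.*

*Proof.* Combine Theorems 1 and 2 with Proposition 1. ∎

An example with static UEs shows where the gain comes from. Let only the UEs in disks of diameter $d/2$ serve, with centers on a hexagonal lattice of spacing just above $3d/2$. Only $1/16$ of a server's requests then come from other servers, so servers can work at any rate below $16/\tau$ without sustaining infection. In a large area this gives $E\approx1.61/\tau$. Shrinking the disks and moving them closer raises the factor toward $3.63$, at the price of higher individual rates.

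## V. Impact of UE Mobility

The ceiling $\kappa/\tau$ does not depend on speed. Speed does matter when the schedule is stationary or has a bounded peak rate. In the relocation model, define
$$\omega=\frac\nu{\delta+\nu},\qquad Qf=(1-\omega)Pf+\omega\bar f .$$
The operator $Q$ has kernel $(1-\omega)K+\omega$. Since $\langle f,Qf\rangle=(1-\omega)\langle f,Pf\rangle+\omega\bar f^{\,2}$,
$$\kappa_\nu:=\kappa(Q)=\frac{\delta+\nu}{\delta/\kappa+\nu}. \tag{7}$$

**Proposition 2.** *Every steady state of the relocation model has $E\le\kappa_\nu/\tau$.*

*Proof.* Put $g=\tau xy$. Stationarity in (2) reads $\delta g=(\delta+\nu)\theta-\nu\bar\theta$, which is equivalent to
$$\theta=(1-\omega)g+\omega\bar g. \tag{8}$$
Hence $y=Qg$ and $\tau E=\int g/Qg$.

Apply Lemma 1 with $Q$ in place of $P$, with $X\equiv0$, $f_t=e^tg$ and $b=\min Qg$. Then $b+Y_t\le e^tQg$, so
$$T\int_\Omega\frac g{Qg}\le\kappa_\nu\ln\Big(1+\frac{e^T\bar g}{\kappa_\nu b}\Big).$$
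Divide by $T$ and let $T\to\infty$. ∎

Theorem 3 will show that this bound is sharp. For $\kappa=2\pi/\sqrt3$, the factor (7) is about $3.63$, $2.93$, $1.57$ and $1.07$ at $\nu/\delta=0$, $0.1$, $1$ and $10$.

**Proposition 3.** *In the relocation model with $\nu>0$, under Assumption 1, every schedule with $a\le M$ has $\tau E\le1+\beta M/\nu$.*

*Proof.* By (2), $\partial_t\theta\ge\nu\bar\theta-(\delta+\nu)\theta$ and $\frac d{dt}\bar\theta\le(\beta M-\delta)\bar\theta$. So $\psi=\theta/\bar\theta$ satisfies $\partial_t\psi\ge\nu-(\nu+\beta M)\psi$, which gives
$$\liminf_{t\to\infty}\ \inf_z\psi\ge\frac\nu{\nu+\beta M}.$$
Also $\frac d{dt}\ln\bar\theta\ge\beta\bar x\inf_z\psi-\delta$. Integrating and using $\ln\bar\theta\le0$ proves the claim. ∎

The ceiling of [1] is therefore accurate for steady states when $\nu\gg\delta$, and for all schedules with $a\le M$ when $\nu\gg\beta M$.

## VI. Flat Rewards with Strategic UEs

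Theorem 2 tells UEs where and when to serve. We now give the operator only the instrument of [1], a single number $r_0$. The spatially uniform outcome of [1] remains available, but there can be much better equilibria.

### A. Equilibria That Approach the Ceiling

**Theorem 3.** *Fix $K,\beta,\delta,\rho$, a relocation rate $\nu\ge0$ and $\varepsilon\in(0,1)$. For every $\gamma<1$ sufficiently close to $1$, there are $c,q>0$ and $r_0\in(0,\tau]$ such that the following hold for identical UEs with $v(\xi)=\xi^\gamma$.*

*(1) There is a Nash equilibrium with $E\ge(\kappa_\nu-\varepsilon)/\tau$.*

*(2) Suppose $\nu=0$ and each UE continually plays the best response of [1] to its current local risk. Then $E\ge(\kappa-\varepsilon)/\tau$ for all initial states in a nonempty open subset of $L^\infty(\Omega)$.*

*Proof.* Write $k=\kappa_\nu$ and $p=\gamma/(1-\gamma)$. We solve a rescaled fixed-point equation by maximizing a potential, and then convert the solution into an equilibrium.

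*Step 1: choice of $\gamma$.* By (4), there is $f\ge0$ with $2\bar f-\langle f,Qf\rangle>k-\varepsilon/2$. After adding a small constant, we may assume $\inf f>0$. For $p>1$ let
$$\Gamma_0(h)=\frac p{p-1}h^{1-1/p}.$$
The tangent at $h=1$ gives $\Gamma_0(h)\le h+1/(p-1)$. Moreover, $\Gamma_0(f)\to f$ uniformly as $p\to\infty$. So for all $\gamma$ close enough to $1$,
$$2\int\Gamma_0(f)-\langle f,Qf\rangle>k-\frac\varepsilon2,\qquad\frac2{p-1}<\frac\varepsilon2. \tag{9}$$
Fix such a $\gamma$. Put $\Lambda=2k\|K\|_\infty\ge2$, and choose
$$0<\ell<\min\{\Lambda^{-p},\inf f\},\qquad H>\max\{\ell^{-p},\sup f\}.$$

*Step 2: the rescaled response.* For $\eta>0$ let $\sigma=\gamma\eta(\rho+\delta+\nu)/\delta$. The formula
$$Y=\frac{A^{\gamma-1}-\eta}{1+\eta(1-\gamma)A^\gamma} \tag{10}$$
is a decreasing bijection from $A\in(0,\eta^{-1/(1-\gamma)})$ onto $Y\in(0,\infty)$. Denote its inverse by $A(Y)$, and set
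$$F(Y)=\frac{YA(Y)}{1+(1-\omega)\sigma YA(Y)} .$$
By the implicit function theorem, as $\eta\to0$ we have $A(Y)\to Y^{-p-1}$ and $F(Y)\to Y^{-p}$ in $C^1$ on compact subsets of $(0,\infty)$.

Let $I=\{Y:\ell/2\le Y^{-p}\le2H\}$, an interval containing $[\ell,\Lambda]$. For small $\eta$, we have $F'<0$ on $I$ and $F(I)\supset[\ell,H]$. Let $\Psi:[\ell,H]\to I$ be the inverse of $F$, and define
$$\Gamma(h)=\frac p{p-1}+\int_1^h\Psi(\xi)\,d\xi,\qquad W(h)=2\int_\Omega\Gamma(h)-\langle h,Qh\rangle .$$
The function $\Gamma$ is concave, and it tends to $\Gamma_0$ uniformly on $[\ell,H]$ as $\eta\to0$. By (9) and the choice of $\ell$ and $H$, all small $\eta$ satisfy
$$W(f)>k-\frac\varepsilon2,\qquad 2\Gamma(h)\le2h+\frac\varepsilon2\ \text{ on }[\ell,H],\qquad F([\ell,\Lambda])\subset(\ell,H). \tag{11}$$

*Step 3: a fixed point.* Let $\mathcal B=\{h:\ell\le h\le H\}$ and $\mathcal S=\{h\in\mathcal B:W(h)>k-\varepsilon/2\}$. For $h\in\mathcal S$, (11) gives
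$$2\bar h-\langle h,Qh\rangle>k-\varepsilon>0 .$$
Since $\langle h,Qh\rangle\ge\bar h^2/k$, this forces $\bar h\le2k$. The kernel of $Q$ is at most $\|K\|_\infty$, so $\ell\le Qh\le\Lambda$. The inequality $1/Y\ge2-Y$ also gives
$$\int_\Omega\frac h{Qh}>k-\varepsilon\qquad(h\in\mathcal S). \tag{12}$$
By (11), $\tilde h=F(Qh)$ lies in $\mathcal B$, and $\Psi(\tilde h)=Qh$. With $c_1=\min|\Psi'|>0$, we have pointwise
$$(\Psi(h)-Qh)(\tilde h-h)\ge c_1(\tilde h-h)^2. \tag{13}$$

The set $\mathcal B$ is convex and weakly compact in $L^2$. The functional $W$ is weakly upper semicontinuous on it, because $\Gamma$ is concave and $Q$ is compact. So $W$ has a maximizer $h$ on $\mathcal B$, and $h\in\mathcal S$ because $f\in\mathcal S$.

The derivative of $W$ at $h$ in the feasible direction $\tilde h-h$ is $2\langle\Psi(h)-Qh,\tilde h-h\rangle$, and it cannot be positive. By (13), $h=F(Qh)$.

*Step 4: the equilibrium.* Put $Y=Qh$, $A=A(Y)$ and $\zeta=1/(1+\omega\sigma\bar h)$. Define
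$$g=\sigma\zeta h,\qquad\theta=(1-\omega)g+\omega\bar g,\qquad a=\frac A{\tau\zeta},\qquad r_0=\tau\zeta,\qquad c=\gamma\eta r_0 .$$
Since $1-\omega\bar g=\zeta$ and $h=F(Y)$,
$$1-\theta=\zeta\big(1-(1-\omega)\sigma h\big)=\frac\zeta{1+(1-\omega)\sigma YA}>0 .$$
Thus $y=Qg=\sigma\zeta Y$, $\tau x=h/Y$ and $\tau xy=g$. By (8), this is a steady state. By (12), $\tau E>k-\varepsilon$.

It remains to check optimality. Set
$$\Delta=\frac{\eta^{-1}+(1-\gamma)A^\gamma}{\rho+\delta+\nu},\qquad q=\eta^{-1}-\nu\bar\Delta .$$
Because $Y\in[\ell,\Lambda]$, the function $A$ is bounded uniformly in small $\eta$. Hence $q>0$ for small $\eta$. We have $r_0a=A$, so (10) and the definition of $\sigma$ give
$$u'(a)=\gamma\tau\zeta(A^{\gamma-1}-\eta)=\beta y\Delta .$$
By concavity, $a$ attains the maximum in (3). That maximum equals $u(a)-au'(a)=(1-\gamma)A^\gamma$, so (3) holds. This proves part (1).

*Step 5: the dynamics.* Let $\nu=0$. Then $\omega=0$ and $\zeta=1$, so $r_0$, $c$ and $q$ do not depend on $h$. By the computation in Step 4, the best response to a risk $y$ is $A(y/\sigma)/\tau$. With $\theta=\sigma h$ and $Y=Ph$, equation (2) becomes
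$$\partial_th=\delta\big((1-\sigma h)YA(Y)-h\big)=\delta\big(1+\sigma YA(Y)\big)\big(F(Y)-h\big). \tag{14}$$

Take $\eta$ small enough that $\sigma H<1$. Let $\mathcal U$ consist of those $h\in\mathcal S$ whose essential range lies in $(\ell,H)$. This set is open in $L^\infty$ and contains $f$, and the vector field (14) is bounded and Lipschitz on it.

While $h^t\in\mathcal U$, each value $h^t(z)$ moves toward a point of the compact set $F([\ell,\Lambda])\subset(\ell,H)$. By (13),
$$\frac d{dt}W(h^t)\ge2\delta c_1\|F(Y^t)-h^t\|_2^2 .$$
Hence a solution starting in $\mathcal U$ stays there for all time. Since $W$ is bounded on $\mathcal B$, we also get $\int_0^\infty\|\partial_th\|_2^2\,dt<\infty$.

The first form of (14) gives
$$\tau x=\frac hY+\frac{\partial_th}{\delta Y}.$$
The first term has mean greater than $\kappa-\varepsilon$ at all times, by (12). Since $Y\ge\ell$, the Cauchy–Schwarz inequality shows that the mean of the second term has long-run time average zero. This proves part (2). ∎

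Intuitively, UEs with nearly linear valuations respond sharply to small differences in risk. Those exposed to several active areas withdraw, and their withdrawal keeps the active areas apart. A small persistent infection thus coordinates the UEs in space, which a flat reward cannot do in an attack-free network.

### B. The Cost of the "Less Is More" Rule

**Corollary 2.** *Fix $K,\beta,\delta,\rho$ and $\nu$. Consider all populations of identical UEs, all benefits $b_0$ with $u^*>0$, all flat rewards and all Nash equilibria. The supremum of $(b_0-r_0)E/u^*$ over these is exactly $\kappa_\nu$.*

*Proof.* The maximum in (3) is at least $u(0)=0$. Averaging (3) gives $\bar\Delta>0$, and then (3) gives $\Delta>0$. Hence $a\le a^{\rm AF}(r_0)$ at every equilibrium. With Proposition 2,
$$E\le\min\{a^{\rm AF}(r_0),\kappa_\nu/\tau\}\le\kappa_\nu\min\{a^{\rm AF}(r_0),1/\tau\}.$$
So the ratio is at most $\kappa_\nu$.

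Conversely, $u^*\le b_0/\tau$. For $b_0>\tau$, the equilibrium of Theorem 3, which does not depend on $b_0$, has ratio at least $(1-\tau/b_0)(\kappa_\nu-\varepsilon)$. Let $b_0\to\infty$ and $\varepsilon\to0$. ∎

Some restriction on $\gamma$ in Theorem 3 is necessary. In particular, identical static UEs with the valuation $\sqrt\xi$ used in [1] gain nothing.

**Proposition 4.** *If $\nu=0$ and $v(\xi)=\xi^\gamma$ with $0<\gamma\le1/2$, every Nash equilibrium is spatially uniform and has $E=1/\tau$.*

*Proof.* The first-order condition in (3) gives
$$\frac{\beta y}{\rho+\delta}=\frac{\gamma r_0^\gamma a^{\gamma-1}-c}{q+(1-\gamma)(r_0a)^\gamma}.$$
So $a$ is strictly decreasing in $y$. Since $\gamma\le1/2$, the product $y\sqrt a$ is strictly decreasing in $a$, and hence $y^2a$ is strictly increasing in $y$.

Stationarity gives $\theta=\Phi(y):=\tau ya/(1+\tau ya)$. The two monotonicity facts show that $\Phi(y)/y$ is strictly decreasing and $y\Phi(y)$ is strictly increasing. If the continuous function $y$ were not constant, it would follow that
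$$\frac{\max\theta}{\min\theta}<\frac{\max y}{\min y}.$$
This is impossible, because $y=P\theta$ is an average of $\theta$. Hence $\theta=y$ is constant, and $\tau x=\theta/y=1$. ∎

## VII. Conclusions

We determined how far localized interaction can raise the ceiling $1/\tau$ of [1] in a spatial mean-field model. The exact factor is the maximum diversity of the matching kernel, for every Lévy mobility process. For planar, range-limited, distance-decreasing matching it is at most $2\pi/\sqrt3$. Under uniform relocation, steady states are limited to $(\delta+\nu)/(\delta/\kappa+\nu)$, and suitably chosen identical selfish UEs approach this factor under a flat reward.

These factors are suprema, and our constructions approach them with high individual service rates. The exact ceiling under a fixed throttle remains open. So do finite populations, mobility with memory such as the random waypoint model, and equilibrium selection from arbitrary initial states.
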